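# Stability and Instability of Output Least Squares for a One-Dimensional Diffusion Coefficient with Observations Weaker than $H^1$

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The aim of this paper is to determine how far the observation norm can be weakened in a stability theorem of Colonius and Kunisch [CK]. The theorem concerns the estimation of the coefficient $a$ in

$$-(au_x)_x+cu=f\ \text{ in }(0,1),\qquad u(0)=u(1)=0, \tag{1.1}$$

from an observation $z$, not necessarily attainable, by means of the problem

$$(P)_z\qquad \text{minimize } J_z(a)=|u(a)-z|_Z^2\ \text{ over } a\in Q .$$

The coefficient is unknown on a subinterval $I$. Admissible coefficients obey a pointwise lower bound and an $H^1$ bound, and their mean over $I$ is prescribed. For $Z=H^1_0$, Theorem 3.2(i) of [CK] shows that local solutions depend on $z$ with Hölder exponent $1/2$ in $L^2(I)$. It assumes that $u_x$ is positive and sufficiently flat on $I$, that $z\in H^2$, and that the residual is small in $W^{1,\infty}$. The property is called output least squares (OLS-) stability. Colonius and Kunisch remark that they were unable to obtain a corresponding result for $Z=L^2$.

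We show that the corresponding result is false, and that the obstruction is the prescribed mean. Throughout, $\bar I\subset(0,1)$ and $Z$ is a Sobolev space of order $s\in[0,1]$. We work near coefficients for which $u_x>0$ on $\bar I$.

Section 2 contains the basic estimates. In section 3 the mean constraint is dropped, or relaxed to an upper bound. Then, for every $s\in[0,1]$, a stationary point with small residual is the unique global solution, and it depends on $z$ with the optimal exponent $1/(2-s)$ in $L^2(I)$. If the mean is prescribed and $s<1$, the same estimate holds up to an additional term $r^{1/(2-2s)}$, where $r$ bounds the residuals.

In section 4 this additional term is shown to be sharp. Let $s<1$, and take a coefficient with the prescribed mean at which the $H^1$ bound is inactive. For every small $\delta$ there is an observation within $\delta$ of its state for which $(P)_z$ has two global solutions. Their $L^2$ distance is of order $\delta^{1/(2-2s)}$, and their $H^1$ distance is of order one.

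Non-uniqueness does not contradict OLS-stability, which concerns a neighborhood of a single solution. In section 5 we prove that, with the mean prescribed, OLS-stability itself fails for every $s<1$. Here the center of the $H^1$ ball is assumed to be admissible. The failure occurs at global solutions with arbitrarily small residual, and for every norm on the coefficients that is no stronger than $H^1$. For smooth problem data the residual can even be taken small in $H^2$. Thus the order $s=1$ in [CK] cannot be lowered at all.

The mechanism is as follows. A weak observation responds to the harmonic mean of a rapidly oscillating coefficient, while the constraint fixes the arithmetic mean. If the data ask for a smaller mean than the prescribed one, the minimizer imitates it by oscillating, as far as the $H^1$ bound permits.

The closest earlier work, besides [CK], is the theory of Chavent and Kunisch for non-attainable $H^1$ observations in one and two dimensions [ChK1, ChK2]. The case $s=1$ below is essentially known from [CK, ChK1] and is included for comparison. Conditional stability estimates such as those of [BCDPW, BN] compare two attainable states and do not decide whether the least squares problem is well posed. Non-uniqueness for tracking problems with suitably chosen targets is proved in [CH, P]. Those results do not place the targets near the attainable set, and by Theorem 3.1 nonlinearity alone does not suffice for this.

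Several ideas are borrowed. The effect of oscillating coefficients goes back to Murat [M], and the advantage of the variable $1/a$ appears in [ChK1]. Identity (2.4) is a range invariance property in the sense of [K], and (3.3) with $j=0$ is Federer's inequality for sets of positive reach [F]. Section 4 uses Asplund's convex function [A], and section 5 uses the cones of Bishop and Phelps [BP].

**Notation:** For $0\le t\le2$, $Z_t$ is the space with norm $|v|_t^2=\sum_j(j\pi)^{2t}v_j^2$, where the $v_j$ are the coefficients of $v$ in the orthonormal sine basis of $L^2(0,1)$. Thus $Z_0=L^2$, $Z_1=H^1_0$ and $Z_2=H^2\cap H^1_0$. The observation space is $Z=Z_s$, with inner product $\langle\cdot,\cdot\rangle$. The inner product and norm of $H^1(I)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $|\cdot|_*$ is the dual norm. Elements of $H=H^1_0(I)$ are extended by zero. Integrals without limits are taken over $I$. The letters $C$ and $\kappa$ denote positive constants, and $\lesssim$, $\asymp$ denote inequality and equivalence up to such constants.

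## 2. Estimates for the Coefficient-to-Solution Map

Let $I=(\alpha,\beta)$ with $0<\alpha<\beta<1$. As in [CK], let $f,c\in L^2(0,1)$ with $c\ge0$, and let $\nu,\hat a\in H^1(0,1)$ and $\gamma$ satisfy

$$\min\nu>0,\qquad \nu-\hat a\in H,\qquad \|\nu-\hat a\|<\gamma,\qquad \int\nu<m:=\int\hat a .$$

The admissible sets are

$$Q^2=\{a\in\hat a+H:\ a\ge\nu,\ \|a-\hat a\|\le\gamma\},$$

$$Q^{\le}=\Big\{a\in Q^2:\int a\le m\Big\},\qquad Q^1=\Big\{a\in Q^2:\int a=m\Big\}.$$

The sets $Q^1$ and $Q^2$ are those of [CK]. All three lie in

$$B=\{a\in\hat a+H:\ a\ge\tfrac12\min\nu,\ \|a-\hat a\|\le\gamma\}.$$

For $k>0$ put $B_k=\{a\in B:u_x(a)\ge k\text{ on }I\}$. Constants may depend on the problem data, on $s$ and on $k$.

The operators $A(a)y=-(ay_x)_x+cy$ are isomorphisms $Z_2\to L^2$ and $Z_1\to H^{-1}$, uniformly for $a\in B$. The map $a\mapsto u(a)$ is smooth from the positive continuous functions into $Z_1$, and $A(a)u'(a)g=(g\,u_x(a))_x$. In particular it is weak-to-strong continuous from $B\subset H^1$ into $Z_s$, so global solutions exist on each closed convex subset of $B$. Hölder's inequality gives

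$$|v|_1\le|v|_s^{\theta}\,|v|_2^{1-\theta},\qquad\theta=\frac1{2-s}. \tag{2.1}$$

**Lemma 2.1** Let $a\in B_k$, $b\in B$, $h=b-a$ and $v=u(b)-u(a)$. Then

$$|v|_0\asymp|h|_*,\quad |v|_1\asymp|h|_0,\quad |v|_2\asymp\|h\|,\quad |v_x|_\infty\lesssim|h|_\infty\lesssim|v|_0^{1/4}\|h\|^{3/4}. \tag{2.2}$$

The same estimates hold for arbitrary $h\in H$ and $v=u'(a)h$.

*Proof:* Put $F=h\,u_x(a)\in H$. Then $A(b)v=F_x$, where $b=a$ in the linearized case. Hence $\sigma=bv_x+F$ satisfies $\sigma_x=cv$. Choose $\chi\in C_c^\infty(0,\alpha)$ with integral one. Since $\int_0^1\sigma\chi=-\int_0^1v(\nu\chi)_x$, we obtain

$$|\sigma|_\infty\lesssim|v|_0,\qquad|\sigma|_{H^1(0,1)}\lesssim|v|_1. \tag{2.3}$$

The energy estimate $|v|_1\lesssim|F|_0$ and the identity $F=\sigma-bv_x$ now give $|v|_1\asymp|F|_0$, $|v|_2\asymp\|F\|$ and $|v_x|_\infty\lesssim|F|_\infty$.

For $\psi\in H^1(I)$, extended boundedly to $H^1_0(0,1)$, and for $y\in L^2$,

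$$\int F\psi=\int_0^1\big(\sigma\psi+v(b\psi)_x\big),\qquad\int_0^1vy=-\int F\,(A(b)^{-1}y)_x .$$

Therefore $|v|_0\asymp|F|_*$. Both $u_x(a)$ and $1/u_x(a)$ are bounded in the algebra $H^1(I)$, so $F$ may be replaced by $h$ in all these estimates. Finally, $|h|_\infty^2\le2|h|_0\|h\|$ and $|h|_0^2\le|h|_*\|h\|$. ∎

**Lemma 2.2** For $a,b,h,v$ as in the first part of Lemma 2.1, define

$$g=h\,\frac{u_x(b)}{u_x(a)}\in H,\qquad M=-2\int(g-h),\qquad N=-2(a-\hat a,g).$$

Then, for every $\varepsilon>0$,

$$u'(a)g=v, \tag{2.4}$$

$$\|g-h\|\le\varepsilon\|h\|^2+C_\varepsilon|v|_0^2, \tag{2.5}$$

$$\kappa|h|_0^2-C|v|_0^2\le M\le C|h|_0^2 . \tag{2.6}$$

If $\|a-\hat a\|=\gamma$, then $N\ge\frac12\|h\|^2-C|v|_0^2$. If also $\|b-\hat a\|=\gamma$, then $N\lesssim\|h\|^2$.

*Proof:* Identity (2.4) follows from $A(a)v=(h\,u_x(b))_x$. Since $g-h=hv_x/u_x(a)$, Lemma 2.1 gives

$$\|g-h\|\lesssim|h|_\infty\|h\|\lesssim|v|_0^{1/4}\|h\|^{7/4},$$

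and (2.5) follows from Young's inequality. Substituting $bv_x=\sigma-h\,u_x(a)$, we find

$$\frac M2=\int\frac{h^2}b-\int\frac{h\sigma}{b\,u_x(a)} .$$

By (2.3) the last integral is at most $C|h|_*|v|_1\lesssim|v|_0|h|_0$ in absolute value. This proves (2.6). The claims on $N$ follow from (2.5) and

$$-2(a-\hat a,h)=\|h\|^2+\|a-\hat a\|^2-\|b-\hat a\|^2 .\qquad∎$$

**Lemma 2.3** For $a\in B_k$ and $\psi\in H^1(I)$ there is $w\in Z_s$ with $\langle w,u'(a)g\rangle=\int\psi g$ for all $g\in H$. If $a,f,\psi\in C^\infty(\bar I)$ and $c\in C^\infty[0,1]$, one can take $w\in Z_2$.

*Proof:* Extend $-a\psi/u_x(a)$ from $I$ to a compactly supported $\tau\in H^1(0,1)$ with $\int_0^1\tau/a=0$. Put

$$p(x)=\int_0^x\frac\tau a,\qquad w=(-\Delta)^{-s}A(a)p=(-\Delta)^{-s}(cp-\tau_x),$$

where $\Delta$ is the Dirichlet Laplacian. Then $p\in Z_2$ and $\langle w,u'(a)g\rangle=-\int p_xu_x(a)g=\int\psi g$. In the smooth case $\tau$ can be chosen smooth, and then $cp-\tau_x\in Z_2$. ∎

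We shall also need oscillating perturbations. For fixed $0\ne\chi\in C_c^\infty(I)$ and small $\ell>0$, the function $\varphi_\ell=\ell^2(\chi\cos(x/\ell))_x$ satisfies

$$\int\varphi_\ell=0,\quad\|\varphi_\ell\|\asymp1,\quad|\varphi_\ell|_0\asymp\ell,\quad|\varphi_\ell|_\infty\lesssim\ell,\quad|\varphi_\ell|_*\lesssim\ell^2. \tag{2.7}$$

If $h$ is a bounded multiple of $\varphi_\ell$ in Lemma 2.1, then

$$|v|_s\le|v|_0^{1-s}|v|_1^s\lesssim\ell^{2-s}. \tag{2.8}$$

## 3. Stability with and without a Prescribed Mean

Let $X$ be a normed space into which $H^1(I)$ embeds continuously. Following [CK, Definition 3.1], *OLS-stability* with respect to $(Q,X,Z_s)$ holds at a local solution $a^0$ of $(P)_{z^0}$ if there are an $X$-neighborhood $U$ of $a^0$ and a constant $C$ with the following property. For all $z$ near $z^0$, the problem $(P)_z$ has a local solution in $U$, and each local solution $a\in U$ satisfies $|a-a^0|_X\le C|z-z^0|_s^{1/2}$.

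We call $a\in Q$ *stationary* for $z$ if $\langle z-u(a),u'(a)(b-a)\rangle\le0$ for all $b\in Q$. Its *residual* is $|z-u(a)|_s$. Local solutions are stationary because $Q$ is convex.

**Theorem 3.1** Let $Q=Q^2$ or $Q=Q^\le$ with $0\le s\le1$, or let $Q=Q^1$ with $s=1$. For each $k>0$ there is $r_0>0$ such that the following holds. If $a,a'\in Q\cap B_k$ are stationary for $z,z'$ with residuals at most $r_0$, then they are the unique global solutions of $(P)_z$ and $(P)_{z'}$, and

$$|a-a'|_*\lesssim|u(a)-u(a')|_s\le2|z-z'|_s,\qquad|a-a'|_0\lesssim|z-z'|_s^{1/(2-s)}. \tag{3.1}$$

OLS-stability with respect to $(Q,L^2(I),Z_s)$ holds at every local solution in $B_{2k}$ with residual at most $r_0/2$.

**Theorem 3.2** Let $Q=Q^1$ and $0\le s<1$. If $a,a'\in Q^1\cap B_k$ are stationary for $z,z'$ with residuals at most $r$, then

$$|a-a'|_0\lesssim|z-z'|_s^{1/(2-s)}+r^{1/(2-2s)}. \tag{3.2}$$

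**Remark 3.3** The exponent $1/(2-s)$ is optimal, already for attainable data. Take $a\in Q^1\cap B_{2k}$ with $\|a-\hat a\|<\gamma$, and $a'=a+t\varphi_\ell$, where $t$ is small and fixed and $\chi$ is supported in $\{a>\nu\}$. Then $|a-a'|_0\asymp\ell$, while $|u(a)-u(a')|_s\lesssim\ell^{2-s}$.

**Proof of Theorems 3.1 and 3.2**

(i) Put $j=0$ for $Q^2$ and $Q^\le$, and $j=1$ for $Q^1$. Let $a\in Q\cap B_k$ be stationary for $z$ with residual at most $r$. We show that

$$\langle z-u(a),v\rangle\le Cr|v|_j^2\qquad\text{for all } b\in Q,\quad v=u(b)-u(a). \tag{3.3}$$

Since $|v|_s$ is bounded, it suffices to consider small $|v|_j$. Then $0\le u_x(b)/u_x(a)\le2$ on $I$ by (2.2). Hence

$$b_1=a+\frac g2=\frac{a+b}2+\frac{g-h}2$$

lies pointwise between $a$ and $b$, so $b_1\ge\nu$. The parallelogram law gives $\|\frac{a+b}2-\hat a\|^2\le\gamma^2-\frac14\|h\|^2$. By (2.5),

$$\|b_1-\hat a\|\le\gamma+C|v|_0^2 .$$

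Moreover $\int b_1=\frac12\int(a+b)-M/4$. By (2.6),

$$\int b_1\le m+C|v|_0^2\ \text{ for }Q^\le,\qquad\Big|\int b_1-m\Big|\le C|v|_1^2\ \text{ for }Q^1 .$$

These constraint violations can be repaired. Let $\nu^+$ be $\max(\nu,\hat a)$ plus a small nonnegative bump, so that $\|\nu^+-\hat a\|<\gamma$ and $\int\nu<m<\int\nu^+$. Put $\tau=C'|v|_j^2$ and $b_2=(1-\tau)b_1+\tau b_0$. For $j=0$ take $b_0=\nu$. For $j=1$ take $b_0$ on the segment $[\nu,\nu^+]$ such that $\int b_2=m$. If $C'$ is large and $|v|_j$ is small, this choice is possible and $b_2\in Q$. Stationarity and (2.4) give

$$\tfrac12\langle z-u(a),v\rangle+\tau\langle z-u(a),u'(a)(b_0-b_1)\rangle\le0,$$

which implies (3.3).

(ii) Adding (3.3) for $a$ and for $a'$, with $v=u(a')-u(a)$, yields

$$|v|_s^2\le\langle z'-z,v\rangle+2Cr|v|_j^2. \tag{3.4}$$

By (2.1) and (2.2), $|a-a'|_0^{2-s}\lesssim|v|_s$. For $j=1$ we obtain

$$|a-a'|_0^{2-s}\lesssim|z-z'|_s+r^{1/2}|a-a'|_0,$$

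and Theorem 3.2 follows.

(iii) In the cases of Theorem 3.1 we have $|v|_j\le|v|_s$. Choose $r_0$ with $2Cr_0\le\frac12$. Then (3.4) gives (3.1), and (3.3) gives

$$J_z(b)-J_z(a)\ge\tfrac12|u(b)-u(a)|_s^2\qquad\text{for all }b\in Q .$$

With Lemma 2.1 this proves global optimality and uniqueness.

Let $a^0\in B_{2k}$ be a local solution for $z^0$ with residual at most $r_0/2$. By the last inequality, any global solution $a_z$ satisfies $|u(a_z)-u(a^0)|_s\le4|z-z^0|_s$. So $a_z$ lies in a given $L^2$-neighborhood of $a^0$ when $z$ is near $z^0$. If both neighborhoods are small, (2.2) shows that every local solution there belongs to $B_k$ and has residual at most $r_0$. Thus (3.1) applies. ∎

## 4. Non-Uniqueness with a Prescribed Mean

From now on $Q=Q^1$ and $0\le s<1$.

**Theorem 4.1** Let $\bar a\in Q^1$ satisfy $\|\bar a-\hat a\|<\gamma$ and $u_x(\bar a)>0$ on $\bar I$. There is $\kappa>0$ such that, for every sufficiently small $\delta>0$, some $z\in Z_s$ with $|z-u(\bar a)|_s\le\delta$ has two global solutions $a,b$ with

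$$|a-b|_0\ge\kappa\,\delta^{1/(2-2s)},\qquad\|a-b\|\ge\kappa .$$

**Remark 4.2** By Theorem 3.2 the order $\delta^{1/(2-2s)}$ is exact. For $s=0$, any two admissible coefficients with residual at most $\delta$ for this $z$ are within $C\delta^{1/2}$ of each other in $L^2$. Thus exact minimization can leave an ambiguity of the same order as merely fitting the data to the noise level.

**Proof of Theorem 4.1** Here and in section 5 we use a small parameter $\ell$ and put

$$\mu=\ell^{2-2s},\qquad\Lambda=\mu\ell^2=\ell^{4-2s}.$$

Constants may depend on the base coefficient but not on $\ell$. Inequality (2.1) becomes

$$\mu|v|_1^2\le|v|_s^{2\theta}\big(\Lambda|v|_2^2\big)^{1-\theta},\qquad\tfrac12\le\theta<1. \tag{4.1}$$

(i) Let $w_2$ be given by Lemma 2.3 for $\bar a$ and $\psi=1$. Let $v(b)$ and $M(b)$ be the quantities of Lemma 2.2 for the pair $\bar a,b$. For $b\in Q^1$ we have $\langle w_2,v(b)\rangle=-M(b)/2$. Hence the global solutions for $z=u(\bar a)-\mu w_2+\zeta$ are the maximizers in

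$$\Phi(\zeta)=\max_{b\in Q^1}\big\{2\langle\zeta,v(b)\rangle+\mu M(b)-|v(b)|_s^2\big\}.$$

The function $\Phi$ is convex, continuous and nonnegative. Since $|v(b)|_2$ is bounded, (2.6) and (4.1) give $\Phi(0)\lesssim\Lambda$.

(ii) Put $h=t\varphi_{\rho\ell}$, with $\chi$ supported in $\{\bar a>\nu\}$. For small fixed $t>0$, the coefficients $b_\pm=\bar a\pm h$ lie in $Q^1$. With $v_\pm=v(b_\pm)$, (2.6)–(2.8) give

$$\mu M(b_\pm)-|v_\pm|_s^2\ge(\kappa\rho^2-C\rho^{4-2s})\Lambda .$$

As $s<1$, we can fix $\rho$ so that the right side equals $3\kappa_1\Lambda$ with $\kappa_1>0$. Also,

$$A(\bar a)(v_++v_-)=\big(h(v_+-v_-)_x\big)_x,$$

so $|v_++v_-|_1\lesssim\ell^2\le\Lambda^{1/2}$. Let $\Pi$ be the projection onto the sine modes of index greater than $n$. Averaging over $b_\pm$ yields

$$\Phi(\zeta)\ge3\kappa_1\Lambda-Cn^{s-1}\Lambda^{1/2}|\zeta|_s\qquad\text{for }\zeta\in\Pi Z_s. \tag{4.2}$$

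Next apply (4.1) and Young's inequality to $\Pi v(b)$. There is $K$, independent of $n$ and $\ell$, such that for all $b\in Q^1$

$$\mu M(b)\le K|\Pi v(b)|_s^2+\kappa_1\Lambda+C\mu n^2|v(b)|_s^2 . \tag{4.3}$$

(iii) Let $\zeta$ minimize $\Phi(\zeta)+|\zeta|_s^2/K$ over $\Pi Z_s$. Then $|\zeta|_s^2\le K\Phi(0)\lesssim\Lambda$. Fix $n$ so large that (4.2) gives $\Phi(\zeta)\ge2\kappa_1\Lambda$. Then take $\ell$ so small that $C\mu n^2\le1$ in (4.3).

Let $a$ be a maximizer for $\zeta$, and put $\xi=-\Pi v(a)-\zeta/K$. Then

$$2\kappa_1\Lambda\le2\langle\zeta,\Pi v(a)\rangle+K|\Pi v(a)|_s^2+\kappa_1\Lambda\le K|\xi|_s^2+\kappa_1\Lambda ,$$

so $|\xi|_s^2\gtrsim\Lambda$.

For $\tau>0$ let $b_\tau$ be a maximizer for $\zeta+\tau\xi$. We have $\Phi(\zeta+\tau\xi)-\Phi(\zeta)\le2\tau\langle\xi,v(b_\tau)\rangle$. A weak limit point $b$ of $b_\tau$ as $\tau\downarrow0$ is a maximizer for $\zeta$, and minimality of $\zeta$ implies $\langle\xi,v(b)+\zeta/K\rangle\ge0$. Thus $v=u(b)-u(a)$ satisfies $\langle\xi,v\rangle\ge|\xi|_s^2$, and consequently $|v|_s^2\gtrsim\Lambda$.

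(iv) We have $|z-u(\bar a)|_s\lesssim\mu+\Lambda^{1/2}\lesssim\mu$. Hence the residuals of $a$ and $b$ are $O(\mu)$, and by (2.2) both lie in a fixed $B_k$. Inequality (3.4) with $z'=z$ gives $|v|_s^2\lesssim\mu|v|_1^2$, so $|v|_1\gtrsim\ell$. Combined with (4.1), it also gives $|v|_s^2\lesssim\Lambda|v|_2^2$, so $|v|_2\gtrsim1$. Apply (2.2), and choose $\ell$ so that $\mu$ is a small fixed multiple of $\delta$. ∎

## 5. Failure of OLS-Stability with a Prescribed Mean

**Theorem 5.1** Let $Q=Q^1$, $0\le s<1$ and $\hat a\ge\nu$. Let $\bar a\in Q^1$ satisfy $u_x(\bar a)>0$ on $\bar I$. For every $\delta>0$ there are $z^0\in Z_s$ and a global solution $a^0$ of $(P)_{z^0}$ with

$$|a^0-\bar a|_\infty<\delta,\qquad|z^0-u(a^0)|_s<\delta,$$

and with the following property. There are observations $z_j$ and global solutions $a_j\ne a^0$ of $(P)_{z_j}$ such that $|z_j-z^0|_2\to0$, $\|a_j-a^0\|\to0$ and

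$$|a_j-a^0|_X\ge\kappa_X\,|z_j-z^0|_2^{1/3},\qquad\kappa_X>0, \tag{5.1}$$

for every normed space $X$ into which $H^1(I)$ embeds continuously. In particular, OLS-stability with respect to $(Q^1,X,Z_s)$ fails at $a^0$ for every such $X$.

If $\hat a,f,c\in C^\infty[0,1]$, one can also arrange that $z^0\in Z_2$ and $|z^0-u(a^0)|_2<\delta$.

**Remark 5.2** Take $c=0$, $f=1$, $\bar a=\hat a=1$, $I=(\frac18,\frac14)$, $\gamma=1$, and $\nu=1-(x-\alpha)(\beta-x)$ on $I$. Then $u_x(\bar a)=\frac12-x$. For small $\delta$, hypothesis (H1) of [CK] holds at $a^0$ with $k_1=\frac15$ and $k_2=\frac25$. Moreover $z^0\in H^2\cap H^1_0$, and $|z^0_x-u_x(a^0)|_\infty$ is arbitrarily small. So the example meets the hypotheses of [CK, Theorem 3.2(i)], with only the observation norm changed.

**Remark 5.3** The proof leaves two possibilities. Either $a^0$ is a non-isolated global solution, in which case $z_j=z^0$, or it is the unique global solution and is degenerate. We do not determine whether some Hölder estimate with exponent at most $1/3$ holds at $a^0$.

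**Proof of Theorem 5.1** We first find an observation at which quadratic growth fails. Among such observations we then select an extremal one, at which the failure cannot be caused by finitely many competing solutions.

(i) *A base coefficient.* Put $d(x)=(x-\alpha)(\beta-x)$ on $I$. We construct $a^*=\hat a+q\in Q^1$, arbitrarily close to $\bar a$ in $L^\infty$, with

$$q\in C^\infty(\bar I),\qquad\|q\|=\gamma,\qquad a^*-\nu\ge\kappa d .$$

Since $\int\bar a>\int\nu$, the function $\bar a-\nu$ is positive on a compact interval $I_0\subset I$. Start with $t(\bar a-\hat a)$, where $t<1$ is close to $1$. This function has mean zero and norm less than $\gamma$. Approximate it in $H$ by multiplying with a cutoff $0\le\chi\le1$ of compact support in $I$. The result is still at least $\nu-\hat a$, because $\nu-\hat a\le0$.

Add a small positive multiple of $d$, mollify the compactly supported part finely enough, and restore mean zero with a small bump in $I_0$. This gives all the required properties except that the norm is less than $\gamma$. Finally add the multiple of a function (2.7), supported in $I_0$, that raises the norm to $\gamma$. Its supremum norm is as small as we please.

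Now fix $a^*$, with $|a^*-\bar a|_\infty<\delta/2$. By (2.2) we may assume $a^*\in B_{2k}$ for some $k>0$. Lemma 2.3, with $\psi=q-q_{xx}$ and $\psi=1$, provides $w_1,w_2$ such that

$$\langle w_1,u'(a^*)g\rangle=(q,g),\qquad\langle w_2,u'(a^*)g\rangle=\int g\qquad(g\in H).$$

In the rest of the proof, a *solution* is a global minimizer of $J_z$ over the larger set $R=\{a\in B:\int a=m\}$. The solutions we use will be shown to lie in $Q^1$, so they also solve $(P)_z$. Put $S=\{a\in R:\|a-\hat a\|=\gamma\}$. A *great circle* through $a\in S$ is a curve

$$a_t=\hat a+(a-\hat a)\cos t+\varphi\sin t,\qquad\varphi\in H,\quad\|\varphi\|=\gamma,\quad\int\varphi=(a-\hat a,\varphi)=0 .$$

(ii) *Two thresholds.* We call $\lambda,\mu'$ multipliers of $a$ for $z$ if

$$\langle z-u(a),u'(a)g\rangle=\lambda(a-\hat a,g)-\mu'\int g\qquad\text{for all }g\in H. \tag{5.2}$$

If this holds and $a\in S\cap B_k$, then (2.4) gives, for $b\in R$,

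$$J_z(b)-J_z(a)=|v|_s^2+\lambda N-\mu'M . \tag{5.3}$$

For small $\lambda\ge0$ and $0\le\mu'\le2\mu$, Lemma 2.2 and (4.1) imply

$$J_z(b)-J_z(a)\ \ge\ \tfrac12|v|_s^2+\kappa\lambda|v|_2^2-C\mu|v|_1^2\ \ge\ \kappa(\lambda-C_1\Lambda)|v|_2^2 \tag{5.4}$$

with a fixed constant $C_1$.

The point $a^*$ has multipliers $\lambda,\mu$ for

$$z(\lambda)=u(a^*)-\mu w_2+\lambda w_1 .$$

By (5.4) it is a solution for $\lambda=C_1\Lambda$.

To see that it is not a solution for small $\lambda$, take two functions $\varphi_{\rho\ell}$ with disjoint supports. Some linear combination $\varphi$ of them satisfies $(q,\varphi)=0$ and $\|\varphi\|=\gamma$. Along the corresponding great circle, (5.3), Lemma 2.2, (2.7) and (2.8) give

$$\limsup_{t\to0}\frac{J_{z(\lambda)}(a_t)-J_{z(\lambda)}(a^*)}{t^2}\le C\lambda-(\kappa\rho^2-C\rho^{4-2s})\Lambda .$$

Fixing $\rho$ small, we obtain $\kappa_2\in(0,C_1)$ such that $a^*$ is not a solution for $z(\kappa_2\Lambda)$.

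(iii) *Control of all solutions for nearby data.* Let $E=\{e\in H:(q,e)=1,\ \int e=0\}$. Let $w$ be the element of least norm in the $Z_s$-closure of $u'(a^*)E$. Then $\langle w,w_1\rangle=1$, and $w$ is orthogonal to $u'(a^*)g$ whenever $(q,g)=\int g=0$. Therefore

$$\langle w,u'(a^*)g\rangle=|w|_s^2\,(q,g)+\omega\int g\qquad(g\in H) \tag{5.5}$$

for some $\omega\in\mathbb R$.

Fix $L>C_1|w_1|_s$, and consider

$$z=u(a^*)-\mu w_2+\zeta,\qquad|\zeta|_s\le L\Lambda. \tag{5.6}$$

In this step constants may depend on $L$. The symbols $O$ and $o$ refer to $\ell\to0$, uniformly in $\zeta$ and in the solution chosen.

Let $a$ be a solution, $h=a-a^*$ and $v=u(a)-u(a^*)$. Comparison with $a^*$ gives $|v|_s^2\le\mu M+2\langle\zeta,v\rangle$. Since $N=-2\langle w_1,v\rangle$, Lemma 2.2 gives $\|h\|^2\lesssim|v|_s$. By (4.1), $\mu M\le\frac12|v|_s^2+C\Lambda\|h\|^2$. Combining these bounds and using (4.1) once more,

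$$|v|_s=O(\Lambda),\qquad\|h\|=O(\Lambda^{1/2}),\qquad|h|_0=O(\Lambda\mu^{-1/2}). \tag{5.7}$$

In particular $a\in B_k$, and the pointwise constraint in $B$ is inactive. The Lagrange multiplier rule gives (5.2) with $\lambda\ge0$, and $\lambda=0$ unless $a\in S$. We rewrite (5.2) as

$$\lambda(q+h,g)-(\mu'-\mu)\int g=\langle\zeta-v,u'(a^*)g\rangle+T(g), \tag{5.8}$$

where $T(g)=\langle z-u(a),(u'(a)-u'(a^*))g\rangle$. The residual is $O(\mu)$, and

$$A(a)\big(u'(a)-u'(a^*)\big)g=\big(gv_x+h\,(u'(a^*)g)_x\big)_x .$$

Lemma 2.1 therefore yields

$$|T(g)|\lesssim\mu\min\{|h|_0|g|_\infty,\ |h|_\infty|g|_0\}.$$

For fixed $g$ this is $o(\Lambda)$ by (5.7).

Taking $g=q$ in (5.8) gives $\lambda=O(\Lambda)$. A fixed $g$ with $\int g=1$ then gives $\mu'=\mu+O(\Lambda)$. A fixed $e\in E$ gives $\lambda=\langle\zeta-v,u'(a^*)e\rangle+o(\Lambda)$. Since $u'(a^*)e$ can be chosen arbitrarily close to $w$, we conclude that $\lambda=\langle\zeta-v,w\rangle+o(\Lambda)$. By (5.5) and Lemma 2.2,

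$$-2\langle w,v\rangle=|w|_s^2N+\omega M\ge-C|h|_0^2,$$

and $|h|_0^2=O(\Lambda\ell^2)$. Hence

$$\lambda\ge\langle w,\zeta\rangle-o(\Lambda). \tag{5.9}$$

Let $D$ be the closed set of data (5.6) with $\langle w,\zeta\rangle\ge\kappa_2\Lambda/2$. For small $\ell$ and $z\in D$ we have $\lambda\ge\kappa_2\Lambda/4$, so $a\in S$. Dividing (5.8) by $\lambda$ gives

$$|(h,g)|\lesssim(1+\mu\Lambda^{-1/2})|g|_0\qquad(g\in H).$$

Thus $h\in H^2(I)$ and

$$|h_x|_\infty^2\lesssim\|h\|\big(\|h\|+|h_{xx}|_{L^2(I)}\big)\lesssim\Lambda^{1/2}+\mu .$$

Since $h$ vanishes at $\alpha$ and $\beta$, it follows that $|h|\le o(1)\,d$, and so $a\ge\nu$. Therefore all solutions for $z\in D$ lie in $S\cap Q^1$.

(iv) *Singular data.* On $S$, weak convergence to a point of $S$ is strong convergence. This gives the following compactness property.

(C) If $z_j\to z$ in $D$, $b_j\in S$ and $J_{z_j}(b_j)-\min_RJ_{z_j}\to0$, then a subsequence of $b_j$ converges in $H^1$ to a solution for $z$.

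Call $z\in D$ *singular* if some solution $a$ satisfies

$$\inf_{b\in S\setminus\{a\}}\frac{J_z(b)-J_z(a)}{\|b-a\|^2}=0 .$$

Call a solution $a$ *flat* if $J_z(a_t)-J_z(a)=O(t^4)$ along some great circle through $a$. Data with two solutions, or with a flat solution, are singular.

*Claim.* Let $z_j\to z$ in $D$. Let $a_j\ne b_j$ be points of $S$ that converge in $H^1$ to the same solution $a$ for $z$. Suppose that $a_j$ has multipliers $\lambda_j,\mu'_j$ for $z_j$ and that

$$\limsup_j\frac{J_{z_j}(b_j)-J_{z_j}(a_j)}{\|b_j-a_j\|^2}\le0 .$$

Then $a$ is flat.

To prove this, test (5.2) with $a_j-\hat a$. This shows that $\lambda_j$ tends to the multiplier $\lambda>0$ of $a$. For $h_j=b_j-a_j$ we have $-2(a_j-\hat a,h_j)=\|h_j\|^2$, so

$$J_{z_j}(b_j)-J_{z_j}(a_j)=\lambda_j\|h_j\|^2+\tfrac12J_{z_j}''(a_j)(h_j,h_j)+O(\|h_j\|^3).$$

Along a subsequence, $h_j/\|h_j\|$ converges weakly in $H$, hence uniformly, to some $\varphi$ with $\|\varphi\|\le1$ and $\int\varphi=(a-\hat a,\varphi)=0$. In the limit, $\lambda+\frac12J_z''(a)(\varphi,\varphi)\le0$. Hence $\varphi\ne0$, and along the great circle in direction $\varphi$ the smooth function $t\mapsto J_z(a_t)$ has nonpositive second derivative at $0$. It also has a minimum there, so its first three derivatives vanish. This proves the Claim.

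The singular set is closed. Indeed, for singular $z_j\to z$, choose solutions $a_j$ and points $b_j\in S$ for which the quotient is at most $1/j$. By (C) we may assume that both sequences converge to solutions for $z$. Either the limits differ or the Claim applies.

The singular set is also nonempty. Let $\lambda_0$ be the least $\lambda\in[\kappa_2\Lambda,C_1\Lambda]$ for which $a^*$ is a solution for $z(\lambda)$. By (ii), $\lambda_0>\kappa_2\Lambda$. For $\lambda_j\uparrow\lambda_0$, solutions $b_j$ for $z(\lambda_j)$ have smaller cost than $a^*$. Either a subsequence converges to a second solution for $z(\lambda_0)$, or the Claim applies with $a_j=a^*$. Thus $z(\lambda_0)$ is singular.

(v) *A cone that separates any two solutions.* Put $|y|_W^2=|y|_s^2+\Lambda|y|_2^2$. Let $a\ne b$ be solutions for some $z\in D$, and let $v=u(b)-u(a)$. Since $\lambda\ge\kappa_2\Lambda/4$, the first inequality in (5.4) gives

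$$|v|_W^2\le C_2\,\mu|v|_1^2,$$

with $C_2$ independent of $L$.

Fix any nonzero $\tilde w\in Z_2$, and write $v=t\tilde w+y$ with $\langle y,\tilde w\rangle=0$. For small $\ell$ we have $|\tilde w|_W\le2|\tilde w|_s$, and hence $|y|_W\le3|v|_W$. Also $\mu|t\tilde w|_1^2=o(|v|_W^2)$. By (4.1),

$$|v|_W^2\le4C_2\,\mu|y|_1^2\le4C_2|y|_s^{2\theta}(3|v|_W)^{2-2\theta}.$$

So $|y|_s\ge\kappa_3|v|_W$ for small $\ell$, where $\kappa_3\in(0,1]$ is independent of $L$ and $\tilde w$.

Now put $\varepsilon=\kappa_3^2|w|_s/16$, choose $\tilde w\in Z_2$ with $|\tilde w-w|_s\le\varepsilon/2$, and define the convex cone

$$\mathcal K=\{\xi\in Z_2:\ \langle\tilde w,\xi\rangle\ge\varepsilon|\xi|_W\}.$$

The vector $\xi=y/|y|_W+2\varepsilon\tilde w/|\tilde w|_s^2$ satisfies $\langle\tilde w,\xi\rangle=2\varepsilon$ and $|\xi|_W\le2$. Hence $\xi\in\mathcal K$, and

$$\langle\xi,u(b)-u(a)\rangle\ge\Big(\frac{\kappa_3^2}3-\frac{4\varepsilon}{|w|_s}\Big)|v|_W>0 . \tag{5.10}$$

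(vi) *An extremal singular observation.* Take $L=C_1|w_1|_s+4C_1/\varepsilon+1$, and then take $\ell$ small. The set

$$\mathcal K_0=\{\xi\in\mathcal K:\langle\tilde w,\xi\rangle\le4C_1\Lambda\}$$

is closed, convex and bounded in $Z_2$, hence compact in $Z_s$. On $\mathcal K$ we have $\langle w,\xi\rangle\ge\frac12\langle\tilde w,\xi\rangle$. Therefore $z(\lambda_0)+\mathcal K_0$ lies in the interior of $D$.

If $\xi\in\mathcal K_0$ and $\langle\tilde w,\xi\rangle\ge2C_1\Lambda$, then (5.9) gives $\lambda>C_1\Lambda$ for every solution for $z(\lambda_0)+\xi$. By (5.4), such data are not singular.

Let $\xi^0$ maximize $\langle\tilde w,\xi\rangle$ over the nonempty compact set of $\xi\in\mathcal K_0$ for which $z(\lambda_0)+\xi$ is singular. Put

$$z^0=z(\lambda_0)+\xi^0 .$$

Then $z^0$ is singular, but $z^0+\xi$ is not singular when $\xi\in\mathcal K$ and $0<\langle\tilde w,\xi\rangle<2C_1\Lambda$. For these $\xi$ the solution $a(\xi)$ is unique, and by (C) it depends continuously on $\xi$.

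Suppose that $z^0$ has finitely many solutions, and at least two. Surround them by disjoint closed balls. By (C), for small $\tau>0$ the convex set $\{\xi\in\mathcal K:0<\langle\tilde w,\xi\rangle<\tau\}$ is mapped into their union. By connectedness it is mapped into one of them. Hence $a(\xi)$ tends to a single solution $a$ as $\xi\to0$.

Let $b$ be another solution for $z^0$. For $0\ne\xi\in\mathcal K$ and small $t>0$, optimality of $a(t\xi)$ and of $b$ gives

$$\langle\xi,u(b)-u(a(t\xi))\rangle\le0 .$$

Letting $t\downarrow0$ contradicts (5.10). So $z^0$ has either infinitely many solutions or exactly one.

(vii) *Conclusion.* If there are infinitely many solutions, (C) provides solutions $a_j\ne a^0$ converging to a solution $a^0$. We take $z_j=z^0$.

Suppose the solution $a^0$ is unique. Since $z^0$ is singular, (C) and the Claim show that $a^0$ is flat along a great circle $a_t$ with some direction $\varphi$. In this paragraph and the next, constants may depend on $z^0$. Put $\eta=u'(a^0)\varphi\in Z_2\setminus\{0\}$ and $z_t=z^0+Kt^3\eta$. Then

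$$J_{z_t}(b)-J_{z_t}(a^0)=J_{z^0}(b)-J_{z^0}(a^0)-2Kt^3\langle\eta,u(b)-u(a^0)\rangle .$$

For large fixed $K$ and small $t>0$, this is at most $-t^4$ at $b=a_t$. Let $b_t$ be a solution for $z_t\in D$. By (C), $b_t\to a^0$ in $H^1$. With $h=b_t-a^0$ and $v=u(b_t)-u(a^0)$,

$$0\le J_{z^0}(b_t)-J_{z^0}(a^0)\le2Kt^3\langle\eta,v\rangle-t^4 .$$

Thus $t\lesssim|v|_s\lesssim|h|_0$, and the middle term is at most $C|v|_s^2$. The first inequality in (5.4) now gives $\|h\|\lesssim|h|_0$.

A sequence bounded in $H$ that tends to zero in $X$ has only the weak limit point $0$, and therefore tends to zero in $L^2$. Applied to $h/\|h\|$, this shows that $\|h\|\lesssim|h|_0$ forces $|h|_X\gtrsim\|h\|\gtrsim t$. Since $|z_t-z^0|_2\asymp t^3$, we obtain (5.1) along any sequence of small $t\downarrow0$.

In both cases

$$z^0-u(a^0)=-\mu w_2+\lambda_0w_1+\xi^0-\big(u(a^0)-u(a^*)\big).$$

As $\ell\to0$, the last two terms are $O(\Lambda^{1/2})$ in $Z_2$, by (5.7) and $|\xi^0|_W=O(\Lambda)$. The first two terms tend to zero in $Z_s$. For smooth data they tend to zero in $Z_2$, by Lemma 2.3. Finally $\|a^0-a^*\|\to0$ by (5.7). Choosing $\ell$ small completes the proof. ∎
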